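# A Short Correctness Proof for a Compact ILP Formulation of the Pickup and Delivery Problem with Divisible Pickups and Deliveries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the integer linear programming (ILP) formulation of Jargalsaikhan, Romeijnders, and Roodbergen (2021) for the capacitated single-vehicle one-to-one pickup and delivery problem with divisible pickups and deliveries. In this problem nodes may be revisited, while each arc is used at most once and parallel arcs are allowed. Their main theorem states that the arcs selected by any feasible ILP solution contain a feasible route. We give a short proof that covers both their full formulation and their reduced formulation. We take their pairing of incoming and outgoing arcs and observe that each flow in the model changes value across exactly one pair. These pairs show when each commodity is picked up and delivered. The global ordering of arcs, the Euler path argument, and the separate treatment of the reduced formulation are then no longer needed.

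**Keywords:** integer linear program • pickup and delivery problem • time consistency • route reconstruction

## 1. Introduction

We study the one-to-one pickup and delivery problem with divisible pickups and deliveries, abbreviated $(PD)^3$. A single vehicle of limited capacity has to bring each of several commodities from its origin to its destination. A commodity cannot be split or unloaded along the way. Commodities that share a location may, however, be handled during different visits to it.

Repeated visits make this problem hard to model with arc variables, because a set of arcs does not tell the driver which exit to take on which visit. Jargalsaikhan, Romeijnders, and Roodbergen (2021), henceforth JRR, resolve this with *time-consistency constraints* on pairs of arcs. Their full formulation $(IP)^3$ imposes these constraints on all pairs. Their reduced formulation $(IP_R)^3$ imposes them only on pairs with a common starting node or a common ending node. Their main result, Theorem 2, is that every feasible solution of $(IP)^3$ contains a feasible route. Their Theorem 3 extends this to $(IP_R)^3$ by turning its solutions into solutions of $(IP)^3$.

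Our contributions are the following.

- We prove both theorems, under the original assumptions, by one counting argument. It uses only a three-line sorting lemma and no external results.
- The argument gives an explicit route, found by sorting the selected arcs at each node. On every arc of this route, the ILP variables describe the true state of every commodity.
- We show by example that the theorem fails if time consistency is required only for arcs with a common starting node, or only for arcs with a common ending node.

Section 2 reviews earlier work and identifies what we borrow from it. Section 3 contains the formulations and the proofs, and Section 4 closes with a discussion.

## 2. Literature Review

Recovering a route from arc variables is a recurring issue when nodes can be revisited. Bruck and Iori (2017) develop formulations with repeated visits for one-to-many-to-one problems. Kerivin, Lacroix, and Mahjoub (2012) determine what information is needed to represent a solution when loads may be unloaded and reloaded. Kerivin, Lacroix, and Mahjoub (2010) show that it is NP-complete to decide whether a directed graph has a closed Euler walk that respects precedence constraints given by paths.

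For the formulations considered here, the only correctness proof that we know of is that of JRR. It has three stages.

1. The time-consistency constraints are translated into a precedence relation on arcs (their Lemmas 1 and 2 and Theorem 1).
2. For $(IP)^3$, all selected arcs are divided into linearly ordered groups. The degree imbalances of the unions of initial groups are computed, Euler path theory supplies a path inside each group, and the paths are concatenated (their Lemmas 3 and 4 and Theorem 2).
3. For $(IP_R)^3$, the $i$th incoming arc of each node is shown to precede its $i$th outgoing arc. This pairing splits the selected arcs into a path and cycles. The cycles are deleted and the constraints are checked again, so that the second stage applies (their Lemma 5 and Theorem 3).

The pairing that we use is the one from the third stage, and it is due to JRR. They derive a one-sided comparison between paired arcs and use it to return to $(IP)^3$. We instead count exactly where paired arcs differ. This count gives the moments of pickup and delivery directly, which removes the whole second stage as well as the cycle-by-cycle verification.

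Our sorting lemma is the part of the first stage that we need. It is the familiar fact that a zero-one matrix without a $2\times2$ permutation submatrix has nested rows. These submatrices are the ones involved in the interchanges of Ryser (1957). We include a proof.

## 3. Problem Formulation and Correctness

Let $G=(\bar V,A)$ be a finite directed graph, possibly with parallel arcs. Its nodes are a starting depot $0$, an ending depot $N$, and a set $V$ of other locations. Arc $a$ runs from $s(a)$ to $t(a)$ and has cost $c_a\ge0$. Commodity $k\in K$ has origin $o_k\in V$, destination $d_k\in V$, and weight $q_k\geq 0$. The vehicle capacity is $Q$. We take $o_k\ne d_k$, as the constraints of JRR are contradictory otherwise.

We write $\mathrm{in}(v)$ and $\mathrm{out}(v)$ for the sets of arcs entering and leaving $v$, and $u(B)$ for $\sum_{a\in B}u_a$. The symbol $[P]$ equals $1$ if statement $P$ holds and $0$ otherwise.

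### 3.1. Routes and ILP Formulations

**Definition 1.** A *route* is a sequence of distinct arcs $a_1,\dots,a_r$ with $s(a_1)=0$, $t(a_r)=N$, and $t(a_j)=s(a_{j+1})\in V$ for all $j<r$. A *feasible route* is a route together with indices $\alpha_k<\beta_k$ for each $k\in K$ such that $t(a_{\alpha_k})=o_k$, $t(a_{\beta_k})=d_k$, and
$$\sum_{k:\ \alpha_k<j\le\beta_k}q_k\le Q,\qquad j=1,\dots,r.$$
Its *encoding* is the vector $(x,y,z)$ that is zero on all arcs outside the route and satisfies
$$x_{a_j}=1,\qquad y^k_{a_j}=[j\le\alpha_k],\qquad z^k_{a_j}=[\alpha_k<j\le\beta_k].$$

Thus, commodity $k$ is picked up at the end of arc $a_{\alpha_k}$ and delivered at the end of arc $a_{\beta_k}$. At each stop, deliveries are made before pickups. The $(PD)^3$ asks for a feasible route of minimum total arc cost.

Both formulations of JRR minimize $\sum_{a\in A}c_ax_a$ over binary variables $x_a,y_a^k,z_a^k$ subject to
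$$
\begin{aligned}
&x(\mathrm{out}(0))=x(\mathrm{in}(N))=1,\quad x(\mathrm{in}(0))=x(\mathrm{out}(N))=0, && &&(1)\\
&x(\mathrm{in}(v))=x(\mathrm{out}(v)), && v\in V, &&(2)\\
&y_a^k+z_a^k\le x_a, && a\in A,\ k\in K, &&(3)\\
&y^k(\mathrm{out}(0))=1,\quad y^k(\mathrm{in}(N))+z^k(\mathrm{in}(N))=0, && k\in K, &&(4)\\
&y^k(\mathrm{in}(v))-y^k(\mathrm{out}(v))=[v=o_k], && v\in V,\ k\in K, &&(5)\\
&z^k(\mathrm{in}(v))-z^k(\mathrm{out}(v))=[v=d_k]-[v=o_k], && v\in V,\ k\in K, &&(6)\\
&\textstyle\sum_{k\in K}q_kz_a^k\le Qx_a, && a\in A. &&(7)
\end{aligned}
$$
These are constraints (1)–(12) of JRR in condensed notation. We call an arc *selected* if $x_a=1$.

To state the remaining constraints, we treat pickups and deliveries alike. Let $E$ be the set of $2|K|$ *events*, one pickup and one delivery for each commodity. Each event $e$ has a location $v_e$ and a flow $f^e$:

- for the pickup of $k$, we set $v_e=o_k$ and $f^e=y^k$;
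- for the delivery of $k$, we set $v_e=d_k$ and $f^e=y^k+z^k$.

The intended meaning of $f_a^e=1$ is that $e$ is still pending when $a$ is traversed. Arcs $a$ and $b$ are *time consistent* if
$$f_b^{e}+f_a^{e'}\le 1+f_a^{e}+f_b^{e'},\qquad e,e'\in E. \tag{8}$$
Letting each of $e$ and $e'$ be a pickup or a delivery gives the four families (20)–(23) of JRR. Formulation $(IP)^3$ consists of (1)–(7) and (8) for all $a,b\in A$. Formulation $(IP_R)^3$ requires (8) only if $s(a)=s(b)$ or $t(a)=t(b)$.

By (3), every $f^e$ is binary and vanishes on unselected arcs. By (1) and (4), it equals $1$ on the selected arc leaving $0$ and equals $0$ on the selected arc entering $N$. By (5) and (6),
$$f^e(\mathrm{in}(v))-f^e(\mathrm{out}(v))=[v=v_e],\qquad v\in V. \tag{9}$$

### 3.2. From ILP Solutions to Routes

Let $h(a):=\sum_{e\in E}f_a^e$ be the number of events pending on arc $a$. Sorting time-consistent arcs by this number sorts all flows at once.

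**Lemma 1.** *If $a$ and $b$ are time consistent and $h(a)\ge h(b)$, then $f_a^e\ge f_b^e$ for all $e\in E$.*

**Proof.** Suppose that $f_a^e=0$ and $f_b^e=1$. Then (8) reads $f_a^{e'}\le f_b^{e'}$ for all $e'\in E$, and the inequality is strict for $e'=e$. Summing over $e'$ gives $h(a)<h(b)$, a contradiction. □

We can now prove the main theorem. It applies to $(IP)^3$ as well, because every feasible solution of $(IP)^3$ is feasible in $(IP_R)^3$.

**Theorem 1.** *Let $(x,y,z)$ be feasible in $(IP_R)^3$. Then there is a feasible route that uses only selected arcs. Moreover, its encoding agrees with $(x,y,z)$ on every arc of the route.*

**Proof.** *The route.* At each $v\in V$, make a list of the selected incoming arcs and a list of the selected outgoing arcs. Sort both by nonincreasing $h$, breaking ties arbitrarily. The lists have equal length by (2). Call the $i$th outgoing arc the *successor* of the $i$th incoming arc.

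Start with the selected arc leaving $0$ and keep taking successors. The first arc is not a successor, and distinct arcs have distinct successors, so no arc is repeated. Hence we reach an arc without a successor, which enters $N$ by (1). This gives a route $a_1,\dots,a_r$ of selected arcs.

*The events.* Fix $e\in E$. By Lemma 1, the values of $f^e$ along each list form a block of ones followed by a block of zeros, where either block may be empty. By (9), the two lists at a node contain equally many ones, except at $v_e$, where the incoming list contains one more. Therefore, *in the whole graph there is exactly one arc whose $f^e$-value differs from that of its successor, and this arc enters $v_e$.* Since $f^e$ equals $1$ on $a_1$ and $0$ on $a_r$, this arc lies on the route. Denoting it by $a_{j_e}$, we obtain
$$t(a_{j_e})=v_e\qquad\text{and}\qquad f^e_{a_j}=[j\le j_e],\quad j=1,\dots,r. \tag{10}$$

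*The loads.* Let $\alpha_k$ and $\beta_k$ be the indices $j_e$ of the pickup and the delivery of $k$. By (10),
$$y^k_{a_j}=[j\le\alpha_k]\qquad\text{and}\qquad z^k_{a_j}=[j\le\beta_k]-[j\le\alpha_k].$$
Because $z^k\ge0$ and $o_k\ne d_k$, we have $\alpha_k<\beta_k$. Thus $z^k_{a_j}=[\alpha_k<j\le\beta_k]$, and (7) is exactly the capacity condition of Definition 1. □

### 3.3. From Routes to ILP Solutions

Theorem 1 contains Theorem 2 of JRR. Their Theorem 3 and the equality of optimal values follow once we check that the formulations exclude no feasible route.

**Lemma 2.** *The encoding of a feasible route is feasible in $(IP)^3$.*

**Proof.** The vectors $y^k$ and $z^k$ indicate disjoint segments of the route, running from $0$ to $o_k$ and from $o_k$ to $d_k$. This gives (1)–(6), and the capacity condition gives (7). Now number the arcs of $A$ so that those of the route come first, in the order of traversal. Every $f^e$ is nonincreasing in this numbering. Hence $f_b^e-f_a^e$ and $f_a^{e'}-f_b^{e'}$ cannot both be positive, which proves (8). □

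**Corollary 1.**

i. *For every feasible solution $(x,y,z)$ of $(IP_R)^3$, there is a feasible solution $(\hat x,\hat y,\hat z)$ of $(IP)^3$ with $\hat x\le x$.*

ii. *The problems $(PD)^3$, $(IP)^3$, and $(IP_R)^3$ are either all infeasible or all have the same optimal value.*

iii. *If $c_a>0$ for all $a\in A$, then every optimal solution of either formulation is the encoding of an optimal route.*

**Proof.** For (i), take the encoding of the route in Theorem 1 and apply Lemma 2. For (ii), Lemma 2 turns each feasible route into a solution of both formulations with the same cost. Conversely, since $c\ge0$, Theorem 1 turns each solution of either formulation into a feasible route of no greater cost. In (iii), optimality forces $\hat x=x$, so the route contains all selected arcs. The solution then equals the encoding on the route by Theorem 1, and outside the route by (3). □

The proof of Theorem 1 sorts both the incoming and the outgoing arcs. The following example illustrates the construction and shows that time consistency is needed on both sides.

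**Example 1.** Let $N=5$ and $Q=2$. Two commodities of weight $1$ have origin-destination pairs $(1,4)$ and $(2,3)$. Table 1 gives a feasible solution. At node 2, the sorted incoming list is $(1,2),(3,2)$ and the sorted outgoing list is $(2,3),(2,4)$. Taking successors yields the route through nodes $0,1,2,3,2,4,5$.

**Table 1.** Selected Arcs and Variable Values in Example 1

| | $(0,1)$ | $(1,2)$ | $(2,3)$ | $(3,2)$ | $(2,4)$ | $(4,5)$ |
|---|---|---|---|---|---|---|
| $y^1$ | 1 | 0 | 0 | 0 | 0 | 0 |
| $z^1$ | 0 | 1 | 1 | 1 | 1 | 0 |
| $y^2$ | 1 | 1 | 0 | 0 | 0 | 0 |
| $z^2$ | 0 | 0 | 1 | 0 | 0 | 0 |
| $h$ | 4 | 3 | 2 | 1 | 1 | 0 |

Now lower the capacity to $Q=1$, and set $y^1=1$ and $z^1=0$ on arcs $(2,3)$ and $(3,2)$. Constraints (1)–(7) hold. So does (8) for all arcs with a common starting node, since $f^e_{(2,3)}\ge f^e_{(2,4)}$ for every $e$. Yet the selected arcs contain no feasible route, because both commodities would be on board on arc $(2,3)$. Hence the constraints for arcs with a common ending node cannot be dropped from Theorem 1.

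To obtain the opposite example, reverse all arcs, interchange the two depots, interchange each $o_k$ with $d_k$, and replace $y^k$ by $x-y^k-z^k$. This preserves (1)–(7) and the time consistency of each pair of arcs, and it exchanges incoming and outgoing arcs.

## 4. Discussion

Both formulations of JRR are correct for one local reason. After sorting, each flow is a block of ones followed by zeros on both sides of a node, so flow conservation determines its value on every paired arc. Each flow can then change only once, at the location of its event. A vehicle that arrives by the $i$th incoming arc and leaves by the $i$th outgoing arc therefore carries exactly the commodities that the ILP solution prescribes.

The proof relies on the variables being binary and says nothing about the strength of the linear relaxations. Also, Example 1 rules out only the removal of all incoming or all outgoing constraints. We leave open which other subsets of the constraints (8) suffice for correctness.
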